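# An exact trade-off between evaluations and memory in stable stationary schemes for a finite family of monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a closed convex set in a real Hilbert space $H$, and let $A_1,\dots,A_N:C\to H$, $N\ge2$, be Lipschitz monotone mappings whose variational inequalities have a common solution. The method of Alghamdi, Shahzad and Zegeye stores one vector and makes $2N$ evaluations per iteration. We determine how far this count can be lowered by *stable stationary schemes*. These repeat a fixed list of linear combinations, projections onto $C$ and evaluations at points of $C$, represent each solution by one fixed point, and obey dimension-free bounds on their iterates and residuals. With $d\ge2$ stored vectors and any number of projections, the least number of evaluations is $\max\{N,2N-d\}$. With one stored vector it is $2N$. Our optimal schemes converge strongly when a viscosity term is added. For $C=H$ and one evaluation per mapping, the least number of stored vectors is one plus the Cvetković inertia bound of the graph prescribing which evaluations may use which.

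*Keywords:* Variational inequality, monotone mapping, minimal lifting, lower bound, inertia bound.

*2020 MSC:* 47H05, 47J20, 65K15, 05C50.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $A:C\to H$ is *monotone and $L$-Lipschitz* if
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le L\|x-y\|\qquad(x,y\in C).$$
We write $VI(C,A)$ for the set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. The common solution problem (see [3]) asks for a point of
$$\mathcal F=\bigcap_{i=1}^N VI(C,A_i).$$
It cannot be solved by adding the mappings. If $A_1=-A_2$ is a quarter turn of the plane, the sum vanishes although $\mathcal F=\{0\}$.

For one mapping, Korpelevich's method [5],
$$y_n=P_C(x_n-\gamma Ax_n),\qquad x_{n+1}=P_C(x_n-\gamma Ay_n),\tag{1.1}$$
stores one vector and makes two evaluations. Popov [13] replaced $Ax_n$ by $Ay_{n-1}$, which saves an evaluation and costs a second stored vector. For $N$ mappings, Alghamdi, Shahzad and Zegeye [1] studied the strong convergence of
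$$\begin{cases}y_{ni}=P_C(x_n-\gamma_nA_ix_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\Big(b_{n0}x_n+\sum_{i=1}^Nb_{ni}P_C(x_n-\gamma_nA_iy_{ni})\Big),\end{cases}\tag{1.2}$$
where $f$ is a contraction and $\alpha_n\to0$. With constant steps and weights, and without the vanishing viscosity term, this is a stationary iteration with one stored vector and $2N$ evaluations.

The number of stored vectors, or *lifting*, has been studied for zeros of sums. Ryu [14] and Malitsky and Tam [11] showed that $n-1$ vectors are necessary and sufficient when each of $n$ resolvents is used once. Morin, Banert and Giselsson [12] and Åkerman, Chenchene, Giselsson and Naldi [2] included forward evaluations, with convergence under cocoercivity. Our model is adapted from these papers. Their bounds concern a single sum, whose forward terms can be merged, and do not answer the following question.

*How many of the $2N$ evaluations in (1.2) can be saved by storing $d$ vectors?*

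We answer it for the stable schemes of Definitions 2.1 and 2.2. None can be saved if $d=1$, and exactly $\min\{d,N\}$ can be saved if $d\ge2$ (Corollary 3.3). The lower bound allows arbitrarily many projections. Its main step exploits the fact that, as in [1], the mappings are defined only on $C$: displacements from the vertex of a cone cannot cancel, and a skew mapping can add them up.

For $C=H$, the setting of [1, Corollary 3.7], the answer is very different. With one evaluation per mapping, two vectors suffice for every $N$ if the evaluations are sequential, while $N+1$ are needed if they are simultaneous. Theorem 3.4 gives the exact number for every intermediate pattern in terms of the inertia bound of a graph [4, 6].

## 2. Preliminaries

Fix $N\ge1$ and $L>0$, and put $[N]=\{1,\dots,N\}$. An *instance* consists of $H$, $C$ and monotone $L$-Lipschitz mappings $A_i:C\to H$ with $\mathcal F\ne\emptyset$. The set $\mathcal F$ is closed and convex, and
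$$\langle x-P_Cx,P_Cx-y\rangle\ge0,\qquad\langle A_iy,y-p\rangle\ge0\qquad(x\in H,\ y\in C,\ p\in\mathcal F).\tag{2.1}$$
We use standard properties of the residual $r_i(x)=\|x-P_C(x-A_ix)\|$. It is Lipschitz, vanishes exactly on $VI(C,A_i)$, and is at most $\max\{1,1/\gamma\}\|x-P_C(x-\gamma A_ix)\|$ for $\gamma>0$. By Minty's lemma, $x_n\rightharpoonup x$ and $r_i(x_n)\to0$ imply $x\in VI(C,A_i)$. The letters $c,K$ denote positive constants that may change from line to line.

**Definition 2.1.** A *scheme with $d$ registers* is a finite list of instructions acting on a state $z\in H^d$. Each instruction either

- applies $P_C$ to a linear combination of the registers and earlier results, or
- evaluates one of the $A_i$ at the result of an earlier projection.

Every $A_i$ is evaluated at least once. The new state $\Phi z$ consists of $d$ linear combinations of the registers and results. All coefficients are real and depend only on $N$ and $L$.

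An evaluation at any other linear combination known to lie in $C$ is covered by inserting a redundant projection. If $u_k$ are the results of the projections, put
$$\operatorname{err}(z)=\max_{k,l}\|u_k-u_l\|+\max\{r_i(y):A_i\text{ is evaluated at }y\}.$$

**Definition 2.2.** A scheme is *stable* if there are $K$ and $\omega_n\to0$ such that the following hold for every instance and every $p\in\mathcal F$.

**(S1)** There is exactly one fixed point $\bar z(p)$ of $\Phi$ at which all projections return $p$.

**(S2)** For all $z$ and $n$,
$$\|\Phi^nz-\bar z(p)\|\le K\|z-\bar z(p)\|,\qquad \min_{k\le n}\operatorname{err}(\Phi^kz)\le\omega_n\|z-\bar z(p)\|.$$

The rate $\omega_n$ may be arbitrarily slow. Inequality (3.4) of [1] shows that (1.2) is stable, with $\omega_n=O(n^{-1/2})$, when $\alpha_n=0$, the weights are positive constants with sum one, and $\gamma_n=\gamma\in(0,1/L)$. Here each iteration begins with $x=P_Cz$.

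**Lemma 2.3** ([16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n$ for large $n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n\le0$. Then $a_n\to0$.*

The next lemma is a form of the usual viscosity argument (compare [1, 9]).

**Lemma 2.4.** *Let $f:C\to C$ be a contraction, let $p=P_{\mathcal F}f(p)$, and let $\alpha_n$ be as in Lemma 2.3. Let $x_n\in C$ and $v_n=\alpha_n(f(x_n)-x_n)$. Suppose that numbers $W_n,X_n\ge0$ satisfy*
$$\begin{gathered}\|x_n-p\|^2\le W_n\le K(\|x_n-p\|^2+X_n^2),\qquad \max_ir_i(x_n)\le KX_n,\\ W_{n+1}\le W_n-cX_n^2+2\langle v_n,x_n-p\rangle+K\|v_n\|^2.\end{gathered}\tag{2.2}$$
*Then $x_n\to p$.*

*Proof.* Let $r<1$ be the contraction constant and $b=f(p)-p$. Then
$$\langle v_n,x_n-p\rangle\le\alpha_n\big(\langle b,x_n-p\rangle-(1-r)\|x_n-p\|^2\big),\qquad\|v_n\|\le\alpha_n(2\|x_n-p\|+\|b\|).$$
With $\nu=(1-r)/K$ it follows, for large $n$, that
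$$W_{n+1}\le(1-\nu\alpha_n)W_n+\alpha_n\beta_n,\qquad \beta_n=2\langle b,x_n-p\rangle+2K\|b\|^2\alpha_n-\frac{cX_n^2}{2\alpha_n}.$$
Since $\beta_n\le\nu W_n/2+O(1)$, the sequence $W_n$ is bounded.

Suppose that $\beta_n\ge\eta>0$ along a subsequence. Then $X_n\to0$ along it, so its weak cluster points $x$ lie in $\mathcal F$ and satisfy $\langle b,x-p\rangle\le0$. This is a contradiction. Hence $\limsup\beta_n\le0$, and Lemma 2.3 applies. $\square$

We regard $\mathbb C^m$ as a real Hilbert space and write $|\cdot|$ for norms in finite dimension.

**Lemma 2.5.** *If $y,g\in\mathbb C^m$ satisfy $\operatorname{Re}(g^*y)\ge0$ and $|g|\le L|y|$, there is a monotone complex-linear map $T$ with $\|T\|\le L$ and $Ty=g$.*

*Proof.* We may assume $|y|=1$. If $g=\alpha y$, take $T=\alpha I$. Otherwise write $g=\alpha y+\beta y'$ with $y,y'$ orthonormal and $\beta>0$. Let $T$ have matrix $\begin{pmatrix}\alpha&-\beta\\ \beta&\bar\alpha\end{pmatrix}$ on their span and vanish on its orthogonal complement. This matrix has norm $|g|$ and Hermitian part $(\operatorname{Re}\alpha)I$. $\square$

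**Lemma 2.6.** *For $\kappa>0$ let $\mathcal K_\kappa=\{(s,t)\in\mathbb R\times\mathbb C:s\ge\kappa|t|\}$, and let $(\tilde s,\tilde t)$ be the projection of $(s,t)$ onto $\mathcal K_\kappa$. It is zero if $|t|\le-\kappa s$, and always*
$$|\tilde s-\max\{s,0\}|\le\kappa|t|,\qquad|\tilde t-t|\le\kappa(|s|+\kappa|t|).$$

*Proof.* The polar cone is $\{|t|\le-\kappa s\}$. On the cone and on its polar, $\tilde s=\max\{s,0\}$. Elsewhere both $\tilde s=\kappa(|t|+\kappa s)/(1+\kappa^2)$ and $\max\{s,0\}$ lie in $[0,\kappa|t|]$. For the second estimate, $(s-\tilde s,t-\tilde t)$ belongs to the polar cone and has norm at most $|s|+\kappa|t|$. $\square$

For the rest of this section, fix a stable scheme that evaluates each mapping once, in the order $A_1,\dots,A_N$. Write $g_i=A_iy_i$ for these evaluations and $u_k=P_C\hat u_k$ for the projections. As in [7], we treat the values $g_i$ as inputs to a dynamical system.

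Consider the instance $C=[0,\infty)\subset\mathbb R$ with $A_j\equiv1$ and all other mappings zero. Let $z^j\in\mathbb R^d$ be its fixed point $\bar z(0)$. At this state $u_k=0$, so $\hat u_k=-c_{kj}$ with $c_{kj}\ge0$. Let $Z$ be the matrix with columns $z^1,\dots,z^N$. Since $\Phi z$ and $\hat u_k$ are linear in $(z,g,u)$, the following holds in any space $H$.

**(T)** *Adding $Zh$ to the state and $h\in H^N$ to $g$, with $u$ unchanged, adds $Zh$ to the new state and $-\sum_jc_{kj}h_j$ to $\hat u_k$.*

For $S\subset[N]$, call projection $k$ *$S$-blocked* if $c_{kj}>0$ for some $j\in S$. Run the instructions on scalars, with $u_k=0$ for blocked projections and $u_k=\hat u_k$ for the others. This gives a linear system
$$\Sigma_S:\qquad z^+=M_Sz+B_Sg,\qquad y=E_Sz+D_Sg,\tag{2.3}$$
where $D_S$ is strictly lower triangular. Let $\psi_S:\mathbb R^d\to\mathbb R^d$ be the state map obtained in the same way with $g=0$, but with $u_k=\max\{\hat u_k,0\}$ for unblocked projections.

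A *$\zeta$-mode of type $S$* is a pair $(z,g)\in\mathbb C^d\times\mathbb C^N$ with $z^+=\zeta z$ in $\Sigma_S$. It is *trivial* if all $u_k$ are equal, $y_i=0$ for $i\in S$, and $g_i=0$ for $i\notin S$. For $j\in S$, the pair $(z^j,e_j)$ is a $1$-mode of type $S$ with $y=0$.

**Lemma 2.7.** *Let $|\zeta|\ge1$. Suppose that $\zeta$-modes $(z^{(l)},g^{(l)})$ of types $S_l$, $l=1,\dots,m$, satisfy*
$$\sum_l\operatorname{Re}\big(\overline{g^{(l)}_i}\,y^{(l)}_i\big)\ge0,\qquad\sum_l|g_i^{(l)}|^2\le L^2\sum_l|y_i^{(l)}|^2\qquad(i\in[N]).\tag{2.4}$$
*Then all of them are trivial.*

*Proof.* Lemma 2.5 gives maps $T_i$ taking $(y_i^{(l)})_l$ to $(g_i^{(l)})_l$. On $C=\mathcal K_\kappa^m$ define
$$A_i(s,t)=\big((\kappa^{-2}\mathbf 1_{i\in S_l})_l,\ T_it\big).$$
Then $0\in\mathcal F$. By (T), $\bar z(0)$ has $s_l$-part $\kappa^{-2}\sum_{j\in S_l}z^j$ and $t$-part zero. Start from the state with the same $s$-part and with $t_l$-part $z^{(l)}$.

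Fix $n$ and let $\kappa\to0$. We claim that, up to step $n$, the $s$-parts differ by $o(1)$ from their values at $\bar z(0)$, and the $t$-parts tend to those of the linear systems. This follows by induction along the instructions from Lemma 2.6. In factor $l$, a blocked projection has argument $(-c\kappa^{-2}+o(1),O(1))$ and returns zero. An unblocked projection has argument $(o(1),t)$ and returns $(0,t)+o(1)$.

For the same reason, at step $k$ the $l$th component of $y_i-P_C(y_i-g_i)$ tends to $(0,\zeta^ky_i^{(l)})$ if $i\in S_l$, and to $(0,\zeta^kg_i^{(l)})$ otherwise. Thus the error at step $k$ tends to $|\zeta|^k\eta$, where $\eta=0$ only if all modes are trivial. By (S2), $\eta\le\omega_n|(z^{(l)})_l|$ for every $n$, so $\eta=0$. $\square$

**Lemma 2.8.**

**(a)** *The number $1$ is a simple eigenvalue of $M_\emptyset$, with an eigenvector $q$ such that $E_\emptyset q=\mathbf 1$. Moreover,*
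$$(\zeta I-M_\emptyset)^{-1}B_\emptyset=\frac{q\pi^T}{1-\zeta}+Q(\zeta),\tag{2.5}$$
*where $Q$ is analytic at $1$ and all $\pi_i>0$.*

**(b)** *If $S\neq\emptyset$ and $\lambda\ge1$, neither $\psi_S(\sigma)=\lambda\sigma$ nor $M_S\sigma=\lambda\sigma$ has a nonzero solution.*

**(c)** *If $N\ge2$, the $1$-mode of type $[N]\setminus\{j\}$ with input $e_j$ has $y_j\ne0$ and $y_i=0$ for $i\ne j$.*

*Proof.* (a) For $C=H=\mathbb R$ and zero mappings, $\Phi=M_\emptyset$. Put $q=\bar z(1)$. Every fixed point has zero error by (S2), and is therefore a multiple of $q$ by (S1). The powers of $M_\emptyset$ are bounded, so the eigenvalue is simple. This gives (2.5) with real $\pi$.

If $\pi_i<0$, the $\zeta$-mode with input $e_i$ has $y_i\to+\infty$ as $\zeta\downarrow1$. If $\pi_i=0$, the $1$-mode $(Q(1)e_i+\lambda q,e_i)$ has $y_i\to+\infty$ as $\lambda\to\infty$. Both contradict Lemma 2.7.

(b) Take $C=[0,\infty)$ and $A_i\equiv\mathbf 1_{i\in S}$, so that $\mathcal F=\{0\}$. By (T),
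$$\Phi(\bar z(0)+\sigma)=\bar z(0)+\psi_S(\sigma)$$
for small $\sigma$. The map $\psi_S$ is positively homogeneous. An eigenvector with $\lambda>1$, scaled to be sufficiently small, contradicts the first bound in (S2). An eigenvector with $\lambda=1$ gives a second fixed point with zero error, contrary to (S1).

If $M_S\sigma=\lambda\sigma$ with $\sigma$ real, then $(\sigma,0)$ is trivial by Lemma 2.7. As $S\neq\emptyset$, all $u_k$ vanish. Hence so do the unblocked arguments, and $\psi_S(\sigma)=\lambda\sigma$. Thus $\sigma=0$.

(c) The mode exists and is unique by (b). We first show that every real $1$-mode, of any type, satisfies
$$\sum_i\pi_ig_iy_i\le0.\tag{2.6}$$
Otherwise there is $h\in\mathbb R^N$ with $\pi^Th=0$ and $g_iy_i+h_i>0$ for all $i$. The pair $(Q(1)h/\lambda+\lambda q,\ h/\lambda)$ is a $1$-mode of type $\emptyset$ with output $\lambda\mathbf 1+O(1/\lambda)$. For large $\lambda$ the two modes satisfy (2.4), although the first is not trivial. This proves (2.6).

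For $i\ne j$, adding a real multiple of $(z^i,e_i)$ to the mode in (c) changes $g_i$ arbitrarily and leaves $y$ unchanged. So (2.6) forces $y_i=0$. If $y_j=0$ too, this nontrivial mode and the mode $(\lambda q,0)$ of type $\emptyset$ satisfy (2.4) for large $\lambda$, which is impossible. $\square$

When all types are $\emptyset$, the proof of Lemma 2.7 works directly with $C=H=\mathbb C^m$ and $A_i=T_i$. That case and Lemma 2.8(a) therefore need stability only on instances with $C=H$.

## 3. Main Result

**Theorem 3.1.** *If a stable scheme with $d$ registers evaluates $m\ge1$ of the mappings exactly once, then $d\ge\max\{2,m\}$, regardless of the number of projections.*

*Proof.* Setting the other mappings equal to zero gives a stable scheme for $m$ mappings. We may therefore assume $m=N$.

If $d=1$, then $Q=0$ in (2.5). For $\zeta=1+\mathrm i\theta$, the mode of type $\emptyset$ with input $e_1$ has $y_1=\mathrm i\pi_1/\theta$. For small $\theta>0$ this contradicts Lemma 2.7. Hence $d\ge2$.

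Now let $N\ge2$, and write $M,E,\psi$ for $M_S,E_S,\psi_S$ with $S=[N]$. We shall prove
$$\operatorname{rank}E+\operatorname{rank}Z\ge N\qquad\text{and}\qquad E(I-M)^{-1}Z=0.\tag{3.1}$$
The second relation gives $\operatorname{rank}E+\operatorname{rank}Z\le d$, so the theorem follows.

**Step 1. The rank inequality.** Exactly $N-\operatorname{rank}Z$ indices $j$ satisfy $z^j\in\operatorname{span}\{z^i:i>j\}$. Fix one of them, and let projection $k$ precede the evaluation of $A_j$. For $i\ge j$, the number $c_{ki}$ is the value at $z^i$ of a linear functional independent of $i$. So $c_{kj}>0$ implies $c_{ki}>0$ for some $i>j$.

Consequently $\Sigma_{[N]}$ and $\Sigma_{[N]\setminus\{j\}}$ agree up to the evaluation of $A_j$. The state $z$ of the mode in Lemma 2.8(c) thus satisfies $(Ez)_i=0$ for $i<j$ and $(Ez)_j\ne0$. So row $j$ of $E$ is not in the span of the earlier rows. This proves the first part of (3.1).

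For the second part, suppose that $b=E(I-M)^{-1}z^j\ne0$ for some $j$. For small $\varepsilon>0$ put
$$\kappa=\varepsilon^3,\qquad\theta=\varepsilon^6,\qquad\rho=1-\varepsilon^{11},\qquad\zeta=\rho e^{\mathrm i\theta}.$$
We construct an orbit that starts within distance $O(1)$ of $\bar z(0)$ and reaches distance at least $c/\varepsilon$. Implied constants do not depend on $\varepsilon$.

**Step 2. A slow spiral in a cone.** For a state $\xi=(\sigma,\tau)\in\mathbb R^d\times\mathbb C^d$, run the instructions with $g=0$. Let the $[N]$-blocked projections return zero and let the others project onto $\mathcal K_\kappa$. Denote the new state by $\Psi(\xi)=(\Psi^s,\Psi^t)$ and the evaluation points by $Y(\xi)=(Y^s,Y^t)\in\mathcal K_\kappa^N$. These maps are continuous, positively homogeneous, and commute with rotations of the complex coordinate.

All intermediate results are $O(|\xi|)$. Applying first the $s$-estimate and then the $t$-estimate of Lemma 2.6 along the instructions gives
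$$\begin{aligned}\Psi^s&=\psi(\sigma)+O(\kappa|\xi|),&Y^s&=O(|\sigma|+\kappa|\tau|),\\ \Psi^t&=M\tau+O(\kappa|\sigma|+\kappa^2|\tau|),\qquad&Y^t&=E\tau+O(\kappa|\sigma|+\kappa^2|\tau|).\end{aligned}\tag{3.2}$$
Let $G=D_\emptyset+E_\emptyset(\rho I-M_\emptyset)^{-1}B_\emptyset$. By (2.5), $(1-\rho)G=O(1)$. We seek a solution of
$$\rho\sigma=\Psi^s(\xi)-\varepsilon^2(1-\rho)ZGY^s(\xi),\qquad\zeta\tau=\Psi^t(\xi)+(1-\zeta)z^j.\tag{3.3}$$

Put $\Psi_0(\xi)=(\psi(\sigma),M\tau)$. Then (3.3) has the form $\xi=F(\xi)$, where $F$ is continuous and
$$|F(\xi)-\Psi_0(\xi)|=O(\varepsilon^2|\xi|+\theta).$$
Lemma 2.8(b), homogeneity and compactness give
$$|\xi-\alpha\Psi_0(\xi)|\ge c|\xi|\qquad(0\le\alpha\le1).\tag{3.4}$$
Hence all solutions of $\xi=\alpha F(\xi)$, $0\le\alpha\le1$, are $O(\theta)$. Schaefer's theorem states that a continuous self-map of a finite-dimensional space has a fixed point whenever this set of solutions is bounded. So (3.3) has a solution $\xi=O(\theta)$. Fix it, and write $Y=Y(\xi)$.

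The first equation of (3.3) and (3.4) give
$$c|\sigma|\le|\sigma-\psi(\sigma)|=O(\varepsilon^2|\sigma|+\kappa\theta),$$
so $\sigma=O(\kappa\theta)$. Since $\kappa^2=\theta$, the second equation gives $(I-M)\tau=(1-\zeta)z^j+O(\theta^2)$. Therefore
$$Y^t=(1-\zeta)b+O(\theta^2),\qquad Y^s=O(\kappa\theta).\tag{3.5}$$
Every evaluation point lies in the cone, so $Y_i^s\ge\kappa|Y_i^t|$. As $b\neq0$ and all $\pi_i>0$, we get $\pi^TY^s\ge c\kappa\theta$. Thus
$$\Lambda:=\frac{\varepsilon\,\pi^TY^s}{1-\rho}\ge\frac c\varepsilon.\tag{3.6}$$

**Step 3. The instance.** Take $C=\mathcal K_\kappa\times\mathbb R\times\mathbb C$, with coordinates $(s,t,s',t')$. In the coordinates $s'$ and $t'$ the scheme acts as $\Sigma_\emptyset$.

Fix $\lambda>0$ with $b_j+\lambda^2\pi_j>0$ and $L\lambda\pi_j>1$. Put $\beta=\lambda(1-\zeta)$. By (2.5), the $\zeta$-mode of type $\emptyset$ with input $\beta e_j$ has a state $z'=O(1)$ and an output $y'$ with $y'_j=\lambda\pi_j+O(\theta)$. By (3.5),
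$$\operatorname{Re}\big(Y_j^t+\bar\beta y_j'\big)=(1-\rho)(b_j+\lambda^2\pi_j)+O(\theta^2).$$
This is positive for small $\varepsilon$, and also $1+|\beta|^2\le L^2|y_j'|^2$. Lemma 2.5 gives a map $T$ with $T(Y_j^t,y_j')=(1,\beta)$.

Let every $A_i$ act on $(s,s')$ by
$$(s,s')\mapsto(a+\varepsilon s',\,-\varepsilon s),$$
where $a>0$ is chosen below. On $(t,t')$, let $A_j$ act by $T$ and the other mappings by zero. These mappings are monotone and $L$-Lipschitz for small $\varepsilon$. We have $0\in\mathcal F$, and the only nonzero part of $\bar z(0)$ is its $s$-part $aZ\mathbf 1$.

**Step 4. The orbit.** We specify the state, inputs and evaluation points at step $n$.

In the coordinate $t'$, take the state $\zeta^nz'$ and input $\zeta^n\beta e_j$. The evaluation points are $\zeta^ny'$.

In the coordinate $s'$, take the input $-\varepsilon\rho^nY^s$ and the state
$$(1-\rho^n)\Lambda q-\varepsilon\rho^nQ(\rho)Y^s.\tag{3.7}$$
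By (2.5), this is the trajectory of a $\rho$-mode plus the constant $\Lambda q$. Its evaluation points are $y_n^{s'}=\Lambda\mathbf 1-\varepsilon\rho^nGY^s$. At $n=0$ both the state and the input are $O(1)$, so $y_0^{s'}=O(1)$.

In the coordinates $(s,t)$, take the input and state
$$g_n=\big(a\mathbf 1+\varepsilon y_n^{s'},\ \zeta^ne_j\big),\qquad Zg_n+\xi_n,\quad\text{where }\xi_n=(\rho^n\sigma,\zeta^n\tau).$$
Compare this pass through the instructions with the computation of $\Psi(\xi_n)$. By (T), as long as the projection results agree, the unblocked arguments agree. A blocked argument equals $(-a\sum_ic_{ki},0)$ plus a vector bounded independently of $n$ and $a$. Choose $a$ so large that all these arguments lie in the polar cone.

All projection results then agree. The evaluation points are $(\rho^nY^s,\zeta^nY^t)$, and by (3.3) the new state is
$$Zg_n+\Psi(\xi_n)=Zg_{n+1}+\xi_{n+1}.$$

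In all four coordinates, the specified inputs are the values of the $A_i$ at the specified evaluation points. So this is an orbit of $\Phi$. Its initial distance from $\bar z(0)$ is $O(1)$, independently of $a$, while (3.7) tends to $\Lambda q$. By (3.6), this contradicts (S2) for small $\varepsilon$. Hence (3.1) holds. $\square$

The next scheme attains the bound. It predicts values of the mappings as in Popov's method. As in the Douglas–Rachford method [8], one register holds both a point of $C$ and a normal vector. A small multiple of the last step is added to a second register, which allows one more prediction to be recovered.

**Theorem 3.2.** *Let $2\le d\le N$ and $0<\gamma\le1/(330NL)$. From arbitrary $w_0,z_{01},\dots,z_{0,d-1}\in H$ generate*
$$\begin{cases}x_n=P_Cw_n,\\ h_{ni}=z_{ni}\ \ (i<d),\qquad h_{ni}=\gamma A_ix_n\ \ (i>d),\\ h_{nd}=N\big(x_n-w_n+30(z_{n1}-g_{n1})\big)-\sum_{i\ne d}h_{ni},\\ y_{ni}=P_C(x_n-h_{ni}),\qquad g_{ni}=\gamma A_iy_{ni},\\ w_{n+1}=x_n+v_n-\frac1N\sum_ig_{ni},\\ z_{n+1,1}=g_{n1}+\frac1{30}(x_n+v_n-P_Cw_{n+1}),\qquad z_{n+1,i}=g_{ni}\ \ (1<i<d),\end{cases}\tag{3.8}$$
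*where $g_{n1}$ is computed before $h_{nd}$.*

**(a)** *With $v_n=0$, this is a stable scheme with $d$ registers, $2N-d$ evaluations, $N+2$ projections and $\omega_n=O(n^{-1/2})$.*

**(b)** *Let $f:C\to C$ be a contraction, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. With $v_n=\alpha_n(f(x_n)-x_n)$, the sequence $x_n$ converges strongly, on every instance, to the point $p=P_{\mathcal F}f(p)$.*

*Proof.* Let $p\in\mathcal F$ and put $\delta_{ni}=h_{ni}-g_{ni}$,
$$R_n^2=\frac1N\sum_i\big(\|x_n-y_{ni}\|^2+\|y_{ni}-x_{n+1}\|^2\big),\qquad\eta_n^2=\frac1N\sum_i\|\delta_{ni}\|^2.$$
Note that $\|x_{n+1}-x_n\|\le\sqrt2R_n$. From (2.1),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_{n+1}-x_n\|^2+\frac2N\sum_i\langle g_{ni},y_{ni}-x_{n+1}\rangle+2\langle v_n,x_{n+1}-p\rangle$$
and
$$2\langle h_{ni},y_{ni}-x_{n+1}\rangle\le\|x_{n+1}-x_n\|^2-\|x_n-y_{ni}\|^2-\|y_{ni}-x_{n+1}\|^2.$$
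Combining these and using $2\eta_nR_n\le\frac12R_n^2+2\eta_n^2$, we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12R_n^2+2\eta_n^2+2\langle v_n,x_{n+1}-p\rangle.\tag{3.9}$$

Let $\Delta=\gamma L\sqrt N(R_n+R_{n+1})$. Then $\|g_{n+1,i}-g_{ni}\|\le\Delta$ for all $i$, and
$$\|\delta_{n+1,i}\|\le\Delta\quad(i\ne1,d),\qquad\|\delta_{n+1,1}\|\le\Delta+\tfrac1{30}(\sqrt2R_n+\|v_n\|).$$
Substituting the updates into the formula for $h_{n+1,d}$ gives
$$\sum_i\delta_{n+1,i}=\sum_i(g_{ni}-g_{n+1,i})+30N(g_{n1}-g_{n+1,1}),$$
which has norm at most $31N\Delta$. Therefore
$$\sum_i\|\delta_{n+1,i}\|\le33N\Delta+\tfrac1{15}(\sqrt2R_n+\|v_n\|).$$
Dividing by $\sqrt N\ge\sqrt2$ yields
$$\eta_{n+1}\le\tfrac16(R_n+R_{n+1}+\|v_n\|).\tag{3.10}$$

For $n\ge1$ define
$$W_n=\|x_n-p\|^2+\tfrac14\big(R_{n-1}^2+\|v_{n-1}\|^2\big),\qquad X_n^2=R_n^2+R_{n-1}^2+\|v_{n-1}\|^2.$$
By (3.10), $2\eta_n^2\le X_n^2/6$. Also $2\langle v_n,x_{n+1}-x_n\rangle\le R_n^2/24+48\|v_n\|^2$. So (3.9) gives
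$$W_{n+1}\le W_n-\tfrac1{24}X_n^2+2\langle v_n,x_n-p\rangle+49\|v_n\|^2.\tag{3.11}$$
Finally,
$$\|x_n-P_C(x_n-\gamma A_ix_n)\|\le(1+\gamma L)\|x_n-y_{ni}\|+\|\delta_{ni}\|\le KX_n.$$
Thus (2.2) holds, and Lemma 2.4 proves (b).

Now let $v_n=0$. At a fixed point where all projections return $p$, the updates force
$$w=p-\frac\gamma N\sum_iA_ip,\qquad z_i=\gamma A_ip.$$
This state is indeed such a fixed point, so (S1) holds.

Every quantity computed in one iteration is a Lipschitz function of the state, with a constant independent of the instance. Hence $W_1\le K\|z-\bar z(p)\|^2$ for the initial state $z$. By (3.11), $W_n\le W_1$ and $\sum X_n^2\le24W_1$. Since
$$\|\Phi^{n+1}z-\bar z(p)\|\le K(\|x_n-p\|+R_n),\qquad\operatorname{err}(\Phi^nz)\le KX_n,$$
we obtain (S2) with $\omega_n=O(n^{-1/2})$. $\square$

Together, the two theorems answer the question of the introduction.

**Corollary 3.3.** *Let $N\ge2$. The least number of evaluations per iteration in a stable scheme with $d$ registers is*
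$$2N\quad\text{if }d=1,\qquad\qquad\max\{N,\,2N-d\}\quad\text{if }d\ge2.$$

*Proof.* A scheme that evaluates exactly $m$ mappings once makes at least $2N-m$ evaluations, so Theorem 3.1 gives the lower bound. It is attained by the stationary form of (1.2) for $d=1$ and by (3.8) for $2\le d\le N$. Further registers can be reset to zero. $\square$

We turn to $C=H$, where a scheme with one evaluation per mapping is just the system $\Sigma_\emptyset$. Let $\Gamma$ be a simple graph on $[N]$. The scheme *respects* $\Gamma$ if $(D_\emptyset)_{ij}=0$ whenever $ij$ is not an edge. Thus a value $g_j$ from the current iteration may appear in $y_i$ only if $i$ and $j$ are adjacent.

A *weighted adjacency matrix* of $\Gamma$ is a real symmetric matrix that vanishes on the diagonal and on non-edges. The *inertia bound* $\iota(\Gamma)$ is the least number of nonnegative eigenvalues of such a matrix. It is at least the independence number $\alpha(\Gamma)$ [4, 6].

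**Theorem 3.4.** *Among schemes that evaluate each mapping once, respect $\Gamma$, and are stable on the instances with $C=H$, the least number of registers is $1+\iota(\Gamma)$. It is attained by (3.12) below with $v_n=0$ and sufficiently small $\gamma>0$, and the conclusion of Theorem 3.2(b) also holds for (3.12).*

*Proof.* Drop the subscript $\emptyset$. The subspace $V=\{g\in\mathbb R^N:Bg\in\mathbb Rq\}$ has codimension at most $d-1$. By (2.5), $Bg=-(\pi^Tg)q$ on $V$. We may assume $V\ne\{0\}$, since $\iota(\Gamma)\le N$.

Suppose that finitely many $g^{(l)}\in V$, not all zero, satisfy $\sum_lg_i^{(l)}(Dg^{(l)})_i\ge0$ for every $i$. For $\zeta=1+\mathrm i\theta$, these are the inputs of $\zeta$-modes with outputs
$$y^{(l)}=Dg^{(l)}+\mathrm i\theta^{-1}(\pi^Tg^{(l)})\mathbf 1.$$
If some $\pi^Tg^{(l)}\ne0$, then (2.4) holds for small $\theta>0$. Otherwise it holds for the $1$-modes $(0,g^{(l)})$ together with $(\lambda q,0)$, for large $\lambda$. Either case contradicts Lemma 2.7.

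Hence the convex hull of the compact set $\{(g_i(Dg)_i)_i:g\in V,\ |g|=1\}$ misses the nonnegative orthant. Strict separation gives a diagonal matrix $J$ with $g^TJDg<0$ on $V\setminus\{0\}$. So the weighted adjacency matrix $JD+D^TJ$ has at most $d-1$ nonnegative eigenvalues. This proves the lower bound.

Conversely, let $\Omega$ be a weighted adjacency matrix with $k=\iota(\Gamma)$ nonnegative eigenvalues. Scale it so that its negative eigenvalues are at most $-1$. Taking large multiples of the remaining orthonormal eigenvectors as rows gives $U\in\mathbb R^{k\times N}$ with $U^TU-\Omega\succeq I$. Let $D$ be twice the strictly lower triangular part of $\Omega$. With registers $(x,z)\in H\times H^k$, iterate
$$\begin{cases}y_{ni}=x_n+(Dg_n)_i-(U^Tz_n)_i,\qquad g_{ni}=\gamma A_iy_{ni},\\ x_{n+1}=x_n+v_n-\frac1N\sum_ig_{ni},\qquad z_{n+1}=Ug_n.\end{cases}\tag{3.12}$$

Put $\delta_n=z_n-Ug_n$. Summing $\langle g_{ni},y_{ni}-p\rangle\ge0$ gives
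$$\Big\langle\sum_ig_{ni},x_n-p\Big\rangle\ge\|g_n\|^2-\|Ug_n\|\,\|\delta_n\|.$$
Since $\|\frac1N\sum_ig_{ni}\|^2\le\frac1N\|g_n\|^2$, it follows that
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac1{2N}\|g_n\|^2+K\|\delta_n\|^2+2\langle v_n,x_n-p\rangle+K\|v_n\|^2.$$
For $\gamma\le1$, the vector $g_n$ is a $K\gamma$-Lipschitz function of the state. Hence
$$\|\delta_{n+1}\|=\|U(g_n-g_{n+1})\|\le K\gamma(\|g_n\|+\|\delta_n\|+\|v_n\|).$$
The constants in these two estimates do not depend on $\gamma$. For small $\gamma$ we therefore obtain (2.2) with
$$W_n=\|x_n-p\|^2+\gamma^{-1}\|\delta_n\|^2,\qquad X_n=\|g_n\|+\|\delta_n\|,$$
where the residual estimate follows from $\|y_{ni}-x_n\|\le KX_n$. Lemma 2.4 gives strong convergence of the viscosity iteration.

For $v_n=0$, the unique fixed point with all $y_i=p$ is $(p,0)$. Also $W_n$ is nonincreasing, $\sum X_n^2\le KW_0$, and both $\|z_n\|$ and the error are at most $KX_n$. Stability follows as in Theorem 3.2. $\square$

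A special case is a bound on the number of sequential rounds.

**Corollary 3.5.** *Let $1\le r\le N$. Among schemes that are stable for $C=H$ and evaluate each mapping once, in $r$ rounds of simultaneous evaluations, the least number of registers is $1+\lceil N/r\rceil$.*

*Proof.* The relevant graph is complete multipartite, with the rounds as its parts. If the largest part has $k$ vertices, then $\iota\ge\alpha=k$. The vertices can also be partitioned into $k$ cliques, and the adjacency matrix of $k$ disjoint cliques has exactly $k$ nonnegative eigenvalues (an observation of Alon recorded in [6]). So $\iota=k$, and the least possible $k$ is $\lceil N/r\rceil$. $\square$

**Remark 3.6.** The inertia bound in Theorem 3.4 cannot be replaced by the independence number. Sinkovic [15] showed that the Paley graph on $17$ vertices has $\alpha=3$ and $\iota\ge4$. Kwan and Wigderson [6] gave graphs, for infinitely many $N$, with $\alpha\le4N^{3/4}$ and $\iota\ge N/4$.

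**Remark 3.7.** Corollary 3.3 shows that the evaluation count of [1] is optimal among stable schemes with one register. As usual for lifting, only vectors kept between iterations are counted. The result concerns the cost of one iteration. The step in (3.8) is smaller than that in (1.2), and no gain in total running time is claimed. Theorem 3.1 does not cover coefficients that vary with $n$, schemes violating (S1), or methods that evaluate the mappings outside $C$, such as that of [10].

## 4. Numerical example

**Example 4.1.** Let $N=5$. For general $C$, Corollary 3.3 gives the values in Table 1.

| Registers | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Least number of evaluations | 10 | 8 | 7 | 6 | 5 |

*Table 1*

For $C=H$ and five evaluations, Theorem 3.4 gives the values in Table 2.

| Graph | No edges | Path | Cycle | Complete |
|---|---|---|---|---|
| Least number of registers | 6 | 4 | 3 | 2 |

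*Table 2*

Except for the cycle, each of these graphs has a partition into $\alpha(\Gamma)$ cliques, which determines $\iota(\Gamma)$. The cycle has $\alpha=2$ but needs three cliques. For it, let $\Omega$ be $-2$ times the adjacency matrix, and let $U$ have columns
$$\sqrt2\,\big(\cos(4\pi i/5),\ \sin(4\pi i/5)\big)^T,\qquad i=1,\dots,5.$$
The eigenvalues of $U^TU-\Omega$ are $4$, $\sqrt5-1$ and $4-\sqrt5$, the last two with multiplicity two. All exceed $1$. So (3.12), with small $\gamma$, finds a common zero using three registers. Adding the single edge that closes the path into a cycle therefore saves one stored vector.

## References

[1] M. A. Alghamdi, N. Shahzad, H. Zegeye, *Construction of a common solution of a finite family of variational inequality problems for monotone mappings*, J. Nonlinear Sci. Appl., **9** (2016), 1645–1657.

[2] A. Åkerman, E. Chenchene, P. Giselsson, E. Naldi, *Splitting the forward-backward algorithm: a full characterization*, arXiv:2504.10999.

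[3] Y. Censor, A. Gibali, S. Reich, S. Sabach, *Common solutions to variational inequalities*, Set-Valued Var. Anal., **20** (2012), 229–247.

[4] D. M. Cvetković, *Graphs and their spectra*, Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz., no. 354 (1971), 1–50.

[5] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[6] M. Kwan, Y. Wigderson, *The inertia bound is far from tight*, arXiv:2312.04925.

[7] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26** (2016), 57–95.

[8] P.-L. Lions, B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), 964–979.

[9] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

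[10] Y. Malitsky, *Projected reflected gradient methods for monotone variational inequalities*, SIAM J. Optim., **25** (2015), 502–520.

[11] Y. Malitsky, M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program., **201** (2023), 231–262.

[12] M. Morin, S. Banert, P. Giselsson, *Frugal splitting operators: representation, minimal lifting, and convergence*, arXiv:2206.11177.

[13] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes, **28** (1980), 845–848.

[14] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., **182** (2020), 233–273.

[15] J. Sinkovic, *A graph for which the inertia bound is not tight*, J. Algebraic Combin., **47** (2018), 39–50.

[16] H. K. Xu, *Another control condition in an iterative method for nonexpansive mappings*, Bull. Austral. Math. Soc., **65** (2002), 109–113.
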